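# Optimal Dividends and Voluntary Liquidation under Regulatory Termination with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a firm with spectrally negative Lévy surplus that chooses dividends and a liquidation time while a regulator keeps a record of its distress. In Omega and Parisian models this record is irrelevant once the firm has recovered. Here termination may depend on the total time in distress, the accumulated deficit, the longest episode, or the whole sequence of failed audits, provided that additional distress never helps the firm. For a completely monotone Lévy density and a concave liquidation payoff, we prove that an optimal policy exists and is of barrier type. Its barriers move only when the surplus is at or below the solvency threshold. One barrier suffices unless the marginal liquidation payoff falls through one inside the distress region, and two always suffice. Without liquidation, a log-convex Lévy tail is enough. In particular, a moving barrier is optimal under cumulative Parisian ruin and under an Omega clock with an arbitrary trigger distribution. No verification conditions are imposed.

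## 1. Introduction

A firm that pays dividends gives up some protection against future losses. The value of this protection depends on how a regulator responds to a capital shortfall. It is natural for that response to depend on the firm's history, so that a third breach of a solvency requirement is treated more severely than the first. Each episode of distress then has a cost that persists after recovery.

Xu, Li, Xu and Palmowski (2026) introduce a model in which shareholders choose both dividends and voluntary liquidation. The regulator closes the firm when its accumulated exposure to distress exceeds a random trigger. They construct barrier candidates from $\omega$-scale functions and prove optimality under conditions to be checked on each candidate. Their trigger is exponential, so past exposure has no effect on future termination risk. This is what makes their problem one-dimensional. We ask whether barrier policies remain optimal when past exposure does matter.

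For classical ruin, the question of barrier optimality goes back to de Finetti (1957). Barriers can fail to be optimal (Azcue and Muler, 2005), and band policies are needed in general (Avram, Palmowski and Pistorius, 2015). Loeffen (2008) proved that one barrier suffices for a completely monotone Lévy density. Loeffen and Renaud (2010) weakened this condition to a log-convex tail.

Delayed forms of ruin have been treated one at a time. Czarna and Palmowski (2014) consider fixed Parisian delays, Renaud (2019) exponential delays, and Wang, Yu and Zhou (2024) Chapter 11 reorganization. The Omega model of Albrecher, Gerber and Shiu (2011) was solved for log-convex tails by Mata and Renaud (2024). Bodnariu, Engler and Rodosthenous (2026) and Avanzi, Wong and Zhu (2026) study diffusion versions. In all these models, a firm that has recovered starts afresh.

Ruin rules with lasting memory have been studied mainly through their distributions. Examples are cumulative Parisian ruin (Guérin and Renaud, 2017) and its version with a random allowance (Peralta and Vallejo, 2025). We know of no earlier optimality theorem for dividends under these rules outside the exponential case.

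This paper makes three contributions.

First, we treat every rule that depends monotonically on the sequence of warnings issued at Poisson audits. The optimal barriers and liquidation set are functions of that sequence. The number of barriers is bounded in terms of the liquidation payoff alone.

Second, we give a counting argument that needs no formula for the value function. It uses only the fact that a warning cannot increase the firm's value. We write the discounted Lévy tail as a return probability of a birth–death chain and show that each barrier removes one negative block from an associated vector. The underlying variation-diminishing property is classical (Karlin and McGregor, 1959; Smillie, 1984).

Third, we pass to continuous monitoring and obtain exactly optimal barrier policies for any monotone, upper semicontinuous function of finitely many distress clocks. These policies are weak limits and may use auxiliary randomness. Their barriers are adapted processes, which we do not identify as functions of the clocks.

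Section 2 states the model and the main theorem. Sections 3 and 4 develop dynamic programming and verification for warning rules, and Section 5 counts the barriers. Section 6 treats continuous clocks, Section 7 gives an illustration, and Section 8 concludes. Technical proofs are in the appendices.

## 2. The Model and Problem Formulation

The uncontrolled surplus is the nondeterministic process
$$X_t=x+ct+\sigma B_t-Y_t,\qquad c>0,\quad\sigma\ge0 .$$
Here $B$ is a Brownian motion and $Y$ is an independent driftless subordinator. As in Xu et al. (2026), its Lévy measure satisfies $\int_0^\infty z\,\nu(dz)<\infty$. Let $\Phi$ be the right inverse of the Laplace exponent of $X$, and let $r>0$ be the discount rate. We measure surplus from the solvency threshold, so the distress region is $(-\infty,0)$.

A *policy* consists of a filtered space on which $X$ is a Lévy process, a stopping time $\tau$, and an adapted nondecreasing càdlàg process $D$ that is constant after $\tau$ and has $D_{0-}=0$. The controlled surplus $U=X-D$ must satisfy $U_t\ge0$ for $dD$-a.e. $t$. Unlike Xu et al., we allow a lump sum at the instant of a claim or of liquidation.

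Let $S_t$ be the probability, given the history, that the regulator has not closed the firm by time $t$. Closure pays nothing, so shareholders maximize
$$J=\mathbb E_x\Big[\int_{[0,\tau]}e^{-rt}S_t\,dD_t+e^{-r\tau}S_\tau\, g(U_\tau)\Big].\tag{2.1}$$
Terms evaluated at infinite times are zero. It suffices to consider policies with $g(U_\tau)\ge0$. We assume throughout:

> **(A.1)** The payoff $g$ is nondecreasing, concave and $C^1$. Moreover, $g\le0$ at some point and $g'<1$ at some point.
>
> **(A.2)** Either $\nu$ has a completely monotone density (possibly zero), or $g\equiv0$ and $z\mapsto\nu(z,\infty)$ is log-convex.

The choice $g\equiv0$ gives the pure dividend problem. Put $x_*=\sup\{x:g'(x)\ge1\}\in[-\infty,\infty)$ and
$$K=\begin{cases}2,&-\infty<x_*<0\text{ and }g(x_*)>0,\\ 1,&\text{otherwise.}\end{cases}$$
For example, $K=1$ if $g$ is affine or $g'(0)\ge1$.

**Definition 2.1 (Clock rule).** Let $A^0_t$ be the length of the longest subinterval of $[0,t]$ on which $U<0$. For $i=1,\dots,p$, let $A^i_t=\int_0^t\omega_i(U_s)\,ds$, where $\omega_i\ge0$ is locally bounded, lower semicontinuous and zero on $[0,\infty)$. A *clock rule* is $S_t=\Psi(A_t)$, where $\Psi:[0,\infty)^{p+1}\to[0,1]$ is upper semicontinuous and nonincreasing in each variable.

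With $\omega_1=\mathbf 1_{(-\infty,0)}$, the function $\Psi(\alpha)=\mathbb P(\mathbf e\ge \alpha_1)$ gives an Omega clock with an arbitrary trigger $\mathbf e$. An exponential trigger gives the rule of Xu et al., and a constant trigger gives cumulative Parisian ruin. Classical ruin, Parisian ruin and limits on the accumulated deficit are also clock rules. So are products and mixtures of rules built from the same clocks, which covers an unknown termination intensity.

**Definition 2.2 (Warning rule).** Warnings of countably many types $j$ arrive at Borel rates $q_j(U_{t-})$. These rates vanish on $[0,\infty)$ and satisfy $\lambda:=\sum_jq_j\le q<\infty$. The warnings are obtained by thinning a marked Poisson process of audits of rate $q$. The audits are independent of $X$, and the pair has increments independent of the past of the filtration.

The *file* $a_t$ lists the warnings in order. It also contains a symbol $*$ for each first return to $0$ after a warning. Any $*$ not directly preceded by a warning is ignored. A *warning rule* is $S_t=S(a_t)\in[0,1]$, where
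$$S(a*)=S(a),\qquad S(a\,j\,a')\le S(a\,a')\tag{2.2}$$
for all words $a,a'$ and all types $j$.

Thus deleting a warning from the file never hurts. Closure at the first warning gives the Omega model with rate $\lambda$. Closure at the $n$th warning is the simplest rule with memory.

**Definition 2.3.** A policy is a *$K$-barrier policy* if there is an adapted process $b_t\in[0,\infty]^K$ such that, almost surely on $[0,\tau)$:

1. $b_t=b_s$ whenever $U>0$ on $[s,t)$;
2. $U_t$ equals a coordinate of $b_t$ for $dD$-a.e. $t$;
3. if $U>0$ on $[s,t)$ and $U_s<b^i_s$, then $U_t\le b_s^i$.

An infinite coordinate represents an absent barrier.

**Theorem 2.4.** *Assume (A.1)–(A.2).*

*(i) Under every warning rule, a $K$-barrier policy is optimal. Its barriers and liquidation set depend only on the current file.*

*(ii) Under every clock rule and for every initial surplus, a $K$-barrier policy is optimal.*

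*If $g\equiv0$, then in both cases the optimal policy can be taken to be*
$$\tau=\infty,\qquad D_t=\sup_{s\le t}(X_s-b_s)^+ .\tag{2.3}$$

## 3. Properties of the Value Function and Dynamic Programming

Every policy satisfies $D_t\le\sup_{s\le t}X^+_s$. Hence the discounted payments from time $t$ onward are bounded by a constant multiple of
$$\Xi_t=r\int_t^\infty e^{-rs}\Big(1+\sup_{u\le s}X_u^+\Big)ds .$$
The same bound applies to $e^{-rt}(1+U_t^+)$. The variable $\Xi_0$ is integrable and $\Xi_t\downarrow0$. Xu et al. use an analogous envelope.

In Sections 3–5 we fix a warning rule. A file is *open* if it ends with a warning and *closed* otherwise. Let $V(x,a)$ be the supremum of (2.1) with initial file $a$. For open $a$, it is defined for $x\le0$, with $V(0,a)=V(0,a*)$.

**Proposition 3.1.** *Let $S(a)>0$.*

*(i) $V(x,aj)\le V(x,a)$ for all $x\le0$ and all $j$.*

*(ii) $V(\cdot,a)$ is positive and locally Lipschitz, tends to $0$ at $-\infty$, and satisfies*
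$$S(a)g\le V\le C(1+x^+),\qquad 0\le V_x\le\Phi(r+q)V\quad\text{a.e.},$$
*with $C$ independent of $a$. If $a$ is closed, then $V_x\ge S(a)$ a.e. on $(0,\infty)$.*

*(iii) Let $\theta$ be the time of the next entry in the file, and let $\vartheta=\theta\wedge t$ with $0<t\le\infty$. Then*
$$V(x,a)=\sup\mathbb E_x\Big[S(a)\!\int_{[0,\tau\wedge\vartheta]}\!e^{-rs}dD_s+e^{-r\tau}S(a)g(U_\tau)\mathbf 1_{\{\tau<\vartheta\}}+e^{-r\vartheta}V(U_\vartheta,a_\vartheta)\mathbf 1_{\{\vartheta\le\tau\}}\Big].\tag{3.1}$$

*Proof.* See Appendix A. ∎

## 4. Quasi-Variational Inequality, Verification and Attainment

Fix a closed file $a$ with $S(a)>0$, and put
$$v=\frac{V(\cdot,a)}{S(a)},\qquad \varphi=\sum_jq_j\frac{V(\cdot,aj)}{S(a)},\qquad\kappa=\lambda v-\varphi .$$
The function $\kappa$ is bounded and vanishes on $[0,\infty)$. By Proposition 3.1(i), $\kappa\ge0$.

In the sense of distributions, define
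$$\mathcal Lw=\frac{\sigma^2}2w''+cw'-\int\big(w(\cdot)-w(\cdot-z)\big)\nu(dz),\qquad \mu_w=(\mathcal L-r-\lambda)w+\varphi .$$
A *supersolution* is a locally Lipschitz function $w$ such that $\mu_w\le0$, $w'\ge1$ a.e. on $(0,\infty)$, and $g^+\le w\le C(1+x^+)$ for some $C$. The following characterization is of the kind used by Avram et al. (2015) and Xu et al.

**Lemma 4.1.** *The function $v$ is the smallest supersolution.*

*Proof.* See Appendix B. ∎

Set
$$f=v'-1,\qquad k(z)=r+\nu(z,\infty),\qquad Q(x)=\int_{-\infty}^xk(x-s)v'(s)\,ds-c .$$
Then $Q$ is continuous, $Q(-\infty)=-c$, and
$$\mu:=\mu_v=\frac{\sigma^2}{2}f'+cf-Q-\kappa .\tag{4.1}$$

A *flat interval* is a maximal nondegenerate interval $[b,d]$ in $[0,\infty)$ on which $v(x)-x$ is constant, where $d=\infty$ is allowed. Its left endpoint $b$ is a *barrier* if $v(b)>g(b)$.

Including the best final dividend, liquidation pays $\hat g(x)=\max_{0\le z\le x}\{g(z)+x-z\}$ for $x\ge0$, and $\hat g(x)=g(x)$ for $x<0$. We have $g\le\hat g\le v$. The *liquidation set* is $\Lambda(a)=\{v=\hat g\}$. It contains every flat interval that does not start at a barrier.

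**Lemma 4.2.** *(i) The measure $\mu$ is carried by $\Lambda(a)\cup\bigcup(b,d]$, where the union is over flat intervals starting at barriers. If $\sigma>0$, then $v\in C^1$ and $f$ is locally Lipschitz on $\{v>g\}$.*

*(ii) At a barrier, $Q(b)\ge0$. Equality holds unless $\sigma>0$ and $b=0$.*

*Proof.* See Appendix B. ∎

Suppose that there are finitely many barriers. The *plan* for the file $a$ is the following:

- in $\Lambda(a)$, liquidate and collect $\hat g$;
- elsewhere in a flat interval, pay down to its barrier;
- at a barrier, reflect;
- otherwise, pay nothing.

For an open file, the plan is to liquidate on entering $\{x<0:V(x,a)=S(a)g(x)\}$.

**Proposition 4.3.** *The plan attains the supremum in (3.1) with $t=\infty$.*

*Proof.* See Appendix B. ∎

## 5. The Number of Barriers

Let $\mathcal O$ be the open set $\{Q>0\}$, with the point $x_*$ removed if $K=2$.

**Lemma 5.1.** *For each component $(\alpha,\beta)$ of $\mathcal O$, there is $\gamma\in[\alpha,\beta]$ such that $f\le0$ a.e. on $(\alpha,\gamma)$ and $f\ge0$ a.e. on $(\gamma,\beta)$.*

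*Proof.* Call $x$ a contact point if $v(x)=g(x)$. Since $v>0$, the point $x_*$ cannot be a negative contact point in $\mathcal O$. Indeed, we would then have $K=2$, and $x_*$ would have been removed.

Let $\sigma>0$. Suppose $f(x_1)\ge0>f(x_2)$ with $\alpha<x_1<x_2<\beta$. Then $x_2<0$. Let $x_0$ be the last zero of $f$ before $x_2$. If $v>g$ immediately to the right of $x_0$, Lemma 4.2 gives $\frac12\sigma^2f'=Q+\kappa-cf>0$ there, which is impossible. Hence contact points decrease to $x_0$. At these points $g'=v'<1$, while $g'(x_0)=v'(x_0)=1$. Thus $x_0=x_*$ is a negative contact point in $\mathcal O$, a contradiction.

Let $\sigma=0$. Almost everywhere on $\mathcal O\cap(-\infty,0)$, we have $cf=Q+\kappa>0$ off the contact set and $f=g'-1$ on it. Up to a null set, $f$ is therefore negative only at contact points in $(x_*,0)$. Let $z\in(\alpha,\beta)$ be such a point. On $(\alpha\vee x_*,z)$, the nonnegative function $v-g$ is nondecreasing, so it vanishes there. The first paragraph excludes $x_*>\alpha$. Hence $f<0$ on $(\alpha,z)$. Take $\gamma$ to be the supremum of these points $z$, or $\gamma=\alpha$ if there are none. ∎

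Call $\gamma$ a *turning point* if it has the property in Lemma 5.1 and lies in the open interval $(\alpha,\beta)$. The next lemma is the main step.

**Lemma 5.2.** *If $\nu$ has a completely monotone density, at most $K$ components of $\mathcal O$ contain a turning point.*

*Proof.* Let $x_1<\dots<x_m$ be turning points in distinct components. Choose $\varepsilon>0$ with $Q(x_i)>2\varepsilon$ for all $i$.

*Step 1: a tridiagonal system.* The function $k-r$ is an integrable mixture of decaying exponentials. It can be approximated from below, in $L^1$, by finite mixtures. Since $v'$ is nonnegative and bounded on $(-\infty,x_m]$, we can choose
$$\tilde k(z)=r+\sum_{i=1}^nw_ie^{-\alpha_iz},\qquad w_i>0,\quad0<\alpha_1<\dots<\alpha_n,$$
so that the corresponding function $\tilde Q$ satisfies $Q-\varepsilon\le\tilde Q\le Q$ on $(-\infty,x_m]$.

Every probability measure with $n+1$ atoms is the spectral measure, at the first basis vector $e_0$, of a symmetric tridiagonal matrix with positive off-diagonal entries. Apply this to $(r\delta_0+\sum w_i\delta_{-\alpha_i})/\tilde k(0)$. The top eigenvalue is $0$ and has a positive eigenvector. Diagonal conjugation by this eigenvector gives an irreducible birth–death generator $G$ on $\{0,\dots,n\}$ with
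$$\tilde k(z)=\tilde k(0)\,(e^{zG})_{00}.$$

Define $\ell\in\mathbb R^{n+1}$ by $\ell_0=c+\varepsilon$ and $(G\ell+\tilde k(0)e_0)_i=0$ for $i<n$. Solving row by row shows that $\ell$ is strictly decreasing. The last row then gives $G\ell+\tilde k(0)e_0=\rho e_n$ with $\rho>0$. Put
$$Z(x)=\tilde k(0)\int_{-\infty}^xe^{(x-s)G}e_0\,v'(s)\,ds-\ell .$$
Then
$$Z'=GZ+\tilde k(0)f\,e_0+\rho\,e_n,\qquad Z_0=\tilde Q-\varepsilon,\qquad Z(-\infty)=-\ell .\tag{5.1}$$
In particular, $Z_0(x_i)>0$. Also, $Z_0\le-\varepsilon/2$ wherever $Q\le\varepsilon/2$.

*Step 2: negative blocks.* Let $\mathfrak n(z)$ be the number of maximal runs of negative entries of a vector $z$, after deleting its zeros. This function is lower semicontinuous. It does not increase under any of the following operations:

- multiplying an entry by a positive number;
- adding a nonnegative multiple of an entry to an adjacent entry;
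- adding a nonnegative number to the first or last entry.

Suppose each term of a linear differential system with bounded coefficients generates one of these operations. Applying the terms successively over short steps gives approximations that converge to the solution. By lower semicontinuity, $\mathfrak n$ is nonincreasing along the solution. We apply this to (5.1) on three kinds of interval $[s,t]$.

If $f\ge0$, then $\mathfrak n(Z)$ is nonincreasing.

If $Q\le\varepsilon/2$, the same conclusion holds, because $f$ is then a bounded multiple of $Z_0$.

If $f\le0$, prepend the constant entry $-1$ to $Z$. The forcing term adds a nonnegative multiple of this entry to its neighbour, so $\mathfrak n(-1,Z)$ is nonincreasing. The difference $\mathfrak n(-1,Z)-\mathfrak n(Z)$ always lies in $\{0,1\}$. It is $0$ if $Z_0<0$ and $1$ if $Z_0>0$. Therefore
$$\mathfrak n(Z(t))\le\mathfrak n(Z(s))+\mathbf 1_{\{Z_0(s)\ge0\}}-\mathbf 1_{\{Z_0(t)>0\}} .\tag{5.2}$$

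*Step 3: summation.* Choose $x_0$ so negative that $Q<0$ on $(-\infty,x_0]$ and the vector $Z(x_0)$ is increasing. Then $\mathfrak n(Z(x_0))=1$.

By uniform continuity, only finitely many components of $\mathcal O$ meet $\{Q>\varepsilon/2\}\cap[x_0,x_m]$. Split each of them as in Lemma 5.1, using $x_i$ in the component that contains it. On the remaining intervals, $Q\le\varepsilon/2$.

Each interval on which we use (5.2) starts at a zero of $Q$, where $Z_0<0$, or at the removed point $x_*$. The positive term in (5.2) thus occurs at most $K-1$ times. The negative term occurs at every $x_i$. Hence
$$0\le\mathfrak n(Z(x_m))\le1+(K-1)-m .\qquad∎$$

**Proposition 5.3.** *If $\nu$ has a completely monotone density, there are at most $K$ barriers.*

*Proof.* Let $b$ be a barrier with $Q(b)=0$. On its flat interval, $Q=-\mu\ge0$ and
$$Q(x)=\int_{-\infty}^bk(x-s)v'(s)\,ds+\int_0^{x-b}k(z)\,dz-c .$$
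The right side is analytic on $(b,\infty)$ and tends to infinity. So $Q(x)>0$ for some $x\in(b,d)$. The component of $\mathcal O$ containing $x$ starts in $[b,x)$, and $x$ is a turning point.

By Lemma 4.2, the only other case is $\sigma>0$, $b=0$ and $Q(0)>0$. Then $f(0)=0$, and (4.1) gives $f'>0$ just to the left of $0$. Thus $f<0$ there, and Lemma 5.1 shows that $0$ is a turning point. Its component starts below $0$.

Distinct barriers therefore give distinct components, and Lemma 5.2 applies. ∎

**Proposition 5.4.** *If $g\equiv0$, there is exactly one barrier $b$, and its flat interval is $[b,\infty)$.*

*Proof.* See Appendix C, which uses only log-convexity of the tail. ∎

*Proof of Theorem 2.4(i).* Follow the plan for the current file. If $S(a)=0$, all later payoffs vanish, and we reflect at $0$ without liquidating. Assign the barrier $0$ to open files.

Let $\theta_n$ be the time of the $n$th entry in the file. Each audit causes at most two entries, so $\theta_n\to\infty$. By Proposition 4.3 and the strong Markov property, $V(x,a)$ equals the expected payoff before $\theta_n$ plus
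$$\mathbb E_x\big[e^{-r\theta_n}V(U_{\theta_n},a_{\theta_n});\ \theta_n\le\tau\big].$$
This remainder tends to zero because $U_{\theta_n}\le0$. The policy is therefore optimal.

The file is constant on $[s,t]$ whenever $U>0$ on $[s,t)$. Definition 2.3 now follows from Propositions 5.3 and 5.4, and the latter also gives (2.3). ∎

## 6. Continuously Monitored Clocks

We replace each clock by a count of frequent warnings. This is in the spirit of the Erlang delays of Landriault, Renaud and Zhou (2014).

Fix a clock rule with value $V$ at $x$. Define rule $m$ by the rates $\omega_i\wedge m$ and the function
$$\Psi_m(\alpha)=\sup_{\alpha'}\{\Psi(\alpha')-m|\alpha-\alpha'|\}.$$
The functions $\Psi_m$ are nonincreasing and $m$-Lipschitz, and they decrease to $\Psi$. The corresponding payoffs satisfy $J_m(\pi)\downarrow J(\pi)$ for every policy $\pi$.

**Lemma 6.1.** *For each $m$ there is a warning rule whose optimal policy $\pi^m$ from Theorem 2.4(i) satisfies $J_m(\pi^m)\ge V-1/m$.*

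*Proof.* Take $q_0=n\mathbf 1_{(-\infty,0)}$ and $q_i=n(\omega_i\wedge m)$. For $i\ge1$, let $N_i(a)$ count the warnings of type $i$. Let $N_0(a)$ be the largest number of type-$0$ warnings not separated by a $*$. Then $S(a)=\Psi_m(N(a)/n)$ satisfies (2.2).

Let $A^{(m)}$ denote the clocks of rule $m$, and set $\Delta=\sup_{t\le T}|N(a_t)/n-A^{(m)}_t|$. Each coordinate of this error is at most $2/n$ times the maximum modulus of a compensated warning count. Doob's inequality gives $\mathbb E\Delta^2\le CmT/n$ for every policy. The two payoffs therefore differ by at most
$$C\,\mathbb E[\Xi_0(1\wedge m\Delta)]+C\,\mathbb E\,\Xi_T .$$
Choose $T$, and then $n$, so that this is below $1/(2m)$ for all policies.

Every policy for a clock rule becomes a policy for the warning rule on adjoining independent audits. Hence $J_m(\pi^m)\ge\sup J_m-1/m\ge V-1/m$. ∎

**Lemma 6.2.** *There are a $K$-barrier policy $\pi$ and a subsequence along which $\limsup_mJ_l(\pi^m)\le J_l(\pi)$ for every $l$. If $g\equiv0$, then $\pi$ satisfies (2.3).*

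*Proof.* See Appendix D. ∎

*Proof of Theorem 2.4(ii).* For $m\ge l$, we have $V-1/m\le J_m(\pi^m)\le J_l(\pi^m)$. Lemma 6.2 gives $V\le J_l(\pi)$. Letting $l\to\infty$ gives $V\le J(\pi)$. ∎

## 7. Comparative Statics and a Benchmark Model

The next result shows how the policy responds when a worse file makes the regulator stricter.

**Proposition 7.1.** *Let $a,\tilde a$ be closed files with $S(a),S(\tilde a)>0$. Suppose that $S(\tilde aa')/S(\tilde a)\le S(aa')/S(a)$ for all $a'$. Then $\Lambda(a)\subset\Lambda(\tilde a)$. If also $\nu=0$ and $g\equiv0$, then $b(a)\le b(\tilde a)$.*

*Proof.* The normalized values satisfy $\hat g\le\tilde v\le v$, which gives the inclusion. If $\nu=0$, then $Q=rv-c$. Suppose $b(a)>0$. For large $x$, Lemma 4.2(ii) and Proposition 5.4 give
$$c/r+x-b(\tilde a)\le\tilde v(x)\le v(x)=c/r+x-b(a).\qquad∎$$

As an illustration, take Brownian surplus, $g\equiv0$, and warnings at rate $q$ in distress. Let $v_n$ and $b_n$ be the value and barrier when $n$ further warnings cause closure. Write $\Phi(r+q-qs)=\Phi(r+q)-\sum_{i\ge1}c_is^i$. Conditioning on the number of warnings before recovery and differentiating at $0$ gives
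$$v_n'(0)=\Phi(r+q)v_n(0)-\sum_{i=1}^{n-1}c_i\,v_{n-i}(0).$$
If $b_n>0$, then $v_n(x)=F(x-b_n)$ on $[0,b_n]$, where $\frac12\sigma^2F''+cF'=rF$, $F(0)=c/r$ and $F'(0)=1$. Each barrier thus solves one scalar equation.

The Brownian parameters of Xu et al. are $c=1.2$, $\sigma=2$, $r=0.05$ and $q=0.8$. They give the following approximate values.

| Warnings until closure | 3 | 2 | 1 |
|---|---|---|---|
| Barrier above the threshold | 5.12 | 5.83 | 6.72 |

The last entry agrees with their no-liquidation barrier. Each warning permanently raises the buffer that the firm holds.

## 8. Conclusion

Barrier optimality does not require the regulator to forget past distress. Under every warning rule and every clock rule, the firm can act optimally with at most $K\le2$ barriers, revised only at or below the solvency threshold. Memory enters the barrier count only through the sign of $\kappa$, the rate at which warnings destroy value.

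For clock rules, it remains to identify the barriers as functions of the clocks. Rules under which the record improves during solvent periods are not covered.

## Appendix A. Properties of the value function

*Proof of Proposition 3.1.* (i) Apply the same policy from the files $aj$ and $a$. The surplus and the new warnings coincide, so (2.2) orders the payoffs.

(ii) The upper bound follows from the envelope $\Xi_0$, and $V\ge S(a)g$ follows from immediate liquidation. For a closed file, an initial lump sum shows that $V(x,a)-S(a)x$ is nondecreasing on $[0,\infty)$.

For $x<x'$, wait until $X$ reaches $x'$, and discard the outcomes on which an audit occurs first. This gives
$$V(x,a)\ge e^{-\Phi(r+q)(x'-x)}V(x',a),\tag{A1}$$
and positivity follows.

For $x<x'\le0$, no dividend is paid before $U$ reaches $x'$. Conditioning at that time and using (i) gives
$$V(x,a)\le\max\{S(a)g^+(x'),V(x',a)\}=V(x',a).$$
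If $g(x')\le0$, the same argument gives $V(x,a)\le e^{-\Phi(r)(x'-x)}V(x',a)$, so $V(-\infty,a)=0$. Monotonicity and (A1) give local Lipschitz continuity and the derivative bound.

(iii) Conditioning at $\vartheta$ gives "$\le$". For the converse, continue after $\vartheta$ by waiting for the next point of $\delta\mathbb Z$ at or above $U_\vartheta$. If no audit has occurred meanwhile, use a $\delta$-optimal policy for that point and file. Only countably many policies are needed, so this pasting is measurable. As in (A1), the loss tends to zero with $\delta$. ∎

## Appendix B. Verification and attainment

*Proof of Lemma 4.1.* Put $\Gamma_t=\int_0^t(r+\lambda(X_s))ds$. Taking $D=0$ and $\tau=\infty$ in (3.1) gives
$$v(x)\ge\mathbb E_x\Big[e^{-\Gamma_t}v(X_t)+\int_0^te^{-\Gamma_s}\varphi(X_s)ds\Big].$$
Integrate against a nonnegative test function, divide by $t$, and let $t\downarrow0$. Since translations are continuous in $L^1_{\rm loc}$, we obtain $\mu_v\le0$. Thus $v$ is a supersolution.

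Now let $w$ be any supersolution. For any policy, set
$$\Pi_t=\int_{[0,t\wedge\theta]}e^{-rs}dD_s+e^{-rt}w(U_t)\mathbf 1_{\{t<\theta\}}+e^{-r\theta}\frac{V(U_\theta,a_\theta)}{S(a)}\mathbf 1_{\{\theta\le t\}} .$$
Compensating the jumps of $X$ and the first warning gives
$$\begin{aligned}\Pi_t={}&w(x)+M_t+R_t-\int_0^{t\wedge\theta}e^{-rs}(w'(U_s)-1)\,dD^c_s\\&-\sum_{s\le t\wedge\theta}e^{-rs}\big[w(U_s+\Delta D_s)-w(U_s)-\Delta D_s\big],\end{aligned}\tag{B1}$$
where $M$ is a local martingale and $R$ is as follows.

If $\sigma>0$, then $\mu_w\le0$ makes $w$ locally semiconcave. The Meyer–Itô formula applies with the left derivative, which is at least $1$ on $[0,\infty)$. With $L^z$ the local time of $U$, we have $R_t=\sigma^{-2}\int\mu_w(dz)\int_0^{t\wedge\theta}e^{-rs}dL_s^z$.

If $\sigma=0$, then $R_t=\int_0^{t\wedge\theta}e^{-rs}\mu_w(U_s)ds$. Here we use the chain rule for a Lipschitz function of a path of bounded variation. It holds with any Borel version of $w'$ (Ambrosio, Fusco and Pallara, 2000, Proposition 3.92 and Theorem 3.99). On $[0,\infty)$ we can write $\mu_w=c(w'-1)-Q_w$, where $Q_w$ is continuous, and the supersolution inequalities force $Q_w\ge0$. At $0$, and on the null set where $w'$ is undefined or an inequality fails, define $w'$ so that $\mu_w=0$. Then $\mu_w\le0$ everywhere and $w'\ge1$ on $[0,\infty)$.

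In both cases $\Pi$ is a local supermartingale bounded by $C\Xi_0$. Optional stopping, $w\ge g$ and (3.1) give $v\le w$. ∎

*Proof of Lemma 4.2.* We use perturbations $w=v-\varepsilon h$, where $h\ge0$ is nonzero, Lipschitz and compactly supported in $\{v>g\}$. For small $\varepsilon$ we have $w\ge g^+$, and
$$\mu_w=\mu-\varepsilon(\mathcal L-r-\lambda)h .$$
For the functions $h$ below, $(\mathcal L-r-\lambda)h\ge0$ on $\{h=0\}$. By Lemma 4.1, $w$ cannot be a supersolution.

*The case $\sigma>0$.* Semiconcavity gives $f(x+)\le f(x-)$. Let $v(x_0)>g(x_0)$, and suppose that $x_0<0$ or $f(x_0-)>0$. We show that $\mu=0$ near $x_0$.

Suppose not. Let $I=(x_0-\delta,x_0+\delta)$, with $I\subset(-\infty,0)$ if $x_0<0$. Let $\rho$ be the atom of $-\mu$ at $x_0$ if there is one. Otherwise, let $\rho$ be the restriction of $-\mu$ to the middle half of $I$. Denote its mass by $m>0$. Define $h=0$ off $I$ and
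$$h''=-\rho+\frac{m}{8\delta}\,dx\quad\text{on }I .$$
The Green function of $I$ gives $h(x)\ge\frac m8\operatorname{dist}(x,\partial I)$ and $|h'|\le2m$ on $I$. In the atomic case, $h$ decreases to the right of $x_0$. Hence $f$ is bounded away from zero on $\{h'>0\}\cap(0,\infty)$ when $\delta$ is small, and $w'\ge1$ on $(0,\infty)$ for small $\varepsilon$. On $I$,
$$\mu_w\le\mu+\frac{\varepsilon\sigma^2}2\rho-\varepsilon m\Big(\frac{\sigma^2}{16\delta}-C\Big)dx,$$
with $C$ independent of $\delta\le1$. This is nonpositive for small $\delta$ and $\varepsilon$, a contradiction.

In particular, $v$ has no kink in $\{v>g\}$. At a contact point, $v\ge g\in C^1$ gives $f(x+)\ge f(x-)$. So $v\in C^1$.

On $\{v>g\}$, the continuous function $f$ has a locally bounded derivative where $x<0$ or $f>0$, and it vanishes elsewhere. It is therefore locally Lipschitz, and $\mu=-Q\mathbf 1_{\{x\ge0,\,f=0\}}dx$ on $\{v>g\}$.

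If $x\ge0$ and $f(x)=0$, then $Q(x)\ge0$. Otherwise (4.1) would make $f$ negative just to the right of $x$. Suppose in addition that $x>0$, $v(x)>g(x)$, and $x$ lies in no set $(b,d]$. Then $x$ is a limit of right endpoints of components of $\{f>0\}$, possibly equal to $x$. At such an endpoint, the equation $\frac12\sigma^2f'+cf=Q$ forces $Q\le0$. Hence $Q(x)=0$. This proves (i) and (ii).

*The case $\sigma=0$.* Now $\mu$ is a function, and $0\le cf\le Q$ a.e. on $(0,\infty)$. Thus $Q\ge0$ on $[0,\infty)$, and $\mu=0$ a.e. on $\{x\ge0:Q(x)=0\}$.

Let $v(x_0)>g(x_0)$. Suppose either that $x_0<0$, or that $Q(x_0)>0$ and $x_0$ lies in no set $(b,d]$. Choose an interval $I=(\alpha,\beta)\ni x_0$ so small that $v>g$ on its closure and $\int_0^{|I|}(k+q)\le c$. After shrinking $I$, choose $\eta>0$ and $x_1\in(\alpha,x_0)$ such that $Q\ge2c\eta$ on $I\cap[0,\infty)$ and
$$E_1=\{x\in(\alpha,x_1):x<0\text{ or }f(x)\ge\eta\}$$
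has positive measure.

Suppose that $\mu$ does not vanish a.e. on $(x_1,\beta)$. Then $E_2=\{x\in(x_1,\beta):\mu\le-\eta'\}$ has positive measure for some $\eta'\in(0,c\eta)$. Start from $h(\alpha)=0$ and set
$$h'=\mathbf 1_{E_1}+\mathbf 1_{(x_1,\beta)\setminus E_2}-M\mathbf 1_{E_2}$$
until the first zero of $h$ after $x_1$. Put $h=0$ elsewhere. For large $M$, this zero precedes $\beta$.

Where $h'=1$, we have $x<0$ or $f\ge\eta$, and
$$(\mathcal L-r-\lambda)h\ge c-\int_0^{|I|}(k+q)\ge0 .$$
At all other points where $h>0$, we have $\mu\le-\eta'$. So $w$ is a supersolution for small $\varepsilon$, a contradiction.

Thus $\mu=0$ near $x_0$, which proves (i). If $Q(b)>0$ at a barrier, this would give $cf=Q>0$ just to the right of $b$, which is impossible. This proves (ii). ∎

*Proof of Proposition 4.3.* Let $[b_i,d_i]$, $1\le i\le m$, be the flat intervals starting at barriers, in increasing order. Put $d_0=-\infty$ and $b_{m+1}=\infty$. From $(d_{i-1},b_i]$, the plan reflects at $b_i$ until $U$ enters $\Lambda(a)$ or $(-\infty,d_{i-1}]$. It is therefore well defined in finitely many stages.

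Apply (B1) with $w=v$, stopping just before the final dividend. Until then, $U$ avoids the set that carries $\mu$, so $R=0$. If $\sigma=0$, we use the version of $v'$ for which $\mu=0$ everywhere off that set. We have $v'(b_i)=1$, by continuity if $\sigma>0$ and by $Q(b_i)=0$ if $\sigma=0$. Lump sums are paid within flat intervals. Hence $\Pi$ is a uniformly integrable martingale. Since $v=\hat g$ on $\Lambda(a)$, the plan attains (3.1).

For an open file, work on $(-\infty,0]$ and replace the gradient constraint by $w(0)\ge v(0)$. The proof of Lemma 4.1 and the perturbations at $x_0<0$ are unchanged. They give $\mu=0$ on $\{x<0:v>g\}$, and (B1) again gives attainment. ∎

## Appendix C. The pure dividend problem

We combine the scale-function mixtures of Mata and Renaud (2024) with the comparison argument of Loeffen (2008). Let $W$ be the $r$-scale function, and write $\Phi=\Phi(r)$. We use three known facts:

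- $(\mathcal L-r)W=\delta_0$, by the Laplace transform of $W$.
- The $r$-potential density of $X$ from $x$ at $z$ is $u(x-z)$, where $u(z)=\Phi'(r)e^{\Phi z}-W(z)\ge0$ (Kyprianou, 2014, Chapter 8).
- If the Lévy tail is log-convex, then $W'$ is convex on $(0,\infty)$ (Loeffen and Renaud, 2010, Theorem 1.2). For $\nu=0$ this is explicit.

*Proof of Proposition 5.4.* Here $\Lambda(a)$ is empty, and $\mu$ is a locally bounded function supported in $[0,\infty)$. Since $(\mathcal L-r)v=\kappa+\mu$, Itô's formula gives
$$v(x)=-\int u(x-z)(\kappa+\mu)(z)\,dz .$$
Multiply by $e^{-\Phi x}$ and let $x\to-\infty$. Fatou's lemma and $v\ge0$ give $\int e^{-\Phi z}\kappa\,dz\le-\int e^{-\Phi z}\mu\,dz<\infty$. Consequently
$$v=H+W*\mu,\qquad H(x)=C_0e^{\Phi x}+\int_{-\infty}^0W(x-z)\kappa(z)\,dz,\qquad C_0\ge0 .$$
On $(0,\infty)$, the derivative $H'$ is convex and $(\mathcal L-r)H=0$. Also $H'\ge v'\ge1$ there, because $H-v$ is nondecreasing.

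Since $H$ grows exponentially and $v$ does not, $\mu\ne0$. So barriers exist, and we let $b$ be their infimum. Then $v=H$ on $(-\infty,b]$.

We claim that $H'(b+)=1$. If $\sigma>0$, this follows from $f(b)=0$ and $W(0)=0$. If $\sigma=0$, it follows from $Q(b)=0$, $0\le cf\le Q$ and $-Q\le\mu\le0$. By convexity, $H'$ is nondecreasing on $(b,\infty)$.

Let $w$ equal $v$ up to $b$ and have slope one afterwards. For $x>b$, we have $w'\ge H'/H'(x)$ a.e. on $(-\infty,x)$. Thus, for a.e. $x>b$,
$$\mu_w(x)=c-\int_{-\infty}^xk(x-s)w'(s)\,ds\le c-\frac{\frac12\sigma^2H''(x)+cH'(x)}{H'(x)}\le0 .$$
If $\sigma>0$, then $w$ is $C^1$ at $b$. So $w$ is a supersolution with $w\le v$, and Lemma 4.1 gives $w=v$. ∎

## Appendix D. Limits of barrier policies

*Proof of Lemma 6.2.* We follow the compactness method for stopping times of Baxter and Chacon (1977).

*Step 1: the limit policy.* Put $T^m_z=\inf\{t:D^m_t>z\}$. The variables $\tau^m$, $T_z^m$ and $b^m_s$, for rational $z,s\ge0$, take values in compact spaces. By a subsequence and Skorokhod representation, we may assume that they converge a.s. to $\tau$, $T_z$ and $\beta_s$. We may also assume that the driving copies $X^m$ converge to $X$ in the Skorokhod topology.

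Independence of future increments passes to the limit. Hence $X$ is a Lévy process in the augmented filtration generated at time $t$ by $\tau\wedge t$, the $T_z\wedge t$, and $X_s,\beta_s$ for $s\le t$.

Let $T$ be $\tau$ or one of the $T_z$, and work on $\{T<\infty\}$. The increment $X^m_{T^m+\delta}-X^m_{T^m}$ is small in probability as $\delta\downarrow0$, uniformly in $m$. Also, $X$ is a.s. continuous at $T+\delta$. Thus $X^m_{T^m}\to X_T$ in probability, and a.s. along a further subsequence.

Define the càdlàg process $D_t=\sup\{z:T_z\le t\}$, with $\sup\emptyset=0$, and put $U=X-D$. If $t_m\to t$, all limit points of $D^m_{t_m}$ lie in $[D_{t-},D_t]$. As $X$ has no upward jumps,
$$U_t\le\liminf U^m_{t_m}\le\limsup U^m_{t_m}\le U_{t-} .\tag{D1}$$

Call $t$ a *payment time* if $D_{t+\delta}>D_{t-}$ for all $\delta>0$. These times carry $dD$. For each of them, there are rationals $z_l\to D_t$ with $T_{z_l}\ge t$ and $T_{z_l}\to t$. Take $z_l\uparrow D_t$ if $D$ jumps at $t$, and $z_l\downarrow D_t$ otherwise. Admissibility of $\pi^m$ gives $X_{T_z}\ge z$, so $U_t\ge0$.

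Since $D^m$ is constant after $\tau^m$, the process $D$ is constant after $\tau$, and $U^m_{\tau^m}\to U_\tau$ on $\{\tau<\infty\}$. Thus $\pi=(D,\tau)$ is a policy.

*Step 2: the barriers.* The set $\{t:U_t>0\}$ is relatively open in $[0,\infty)$. Let $I$ be one of its components, with right endpoint $t_I$, and let $s\in I$ be rational. Put $\theta^m=\inf\{u\ge s:U^m_u\le0\}$. By (D1), $\liminf\theta^m\ge t_I$. For large $m$, the file of $\pi^m$ is constant on $[s,\theta^m]$. Hence $\beta$ is constant on the rationals in $I$.

Define $b_t$ to be this constant on $I\cup\{t_I\}$, and put $b_t=0$ at all remaining times. This process is adapted and satisfies condition 1 of Definition 2.3. Condition 3 follows from the same property of $\pi^m$ and (D1), starting from a continuity point of $U$ just after the initial time in that condition.

For condition 2, let $t<\tau$ be a payment time. If $t$ lies in no set $I\cup\{t_I\}$, then $U_t=0=b_t$. The endpoints $t_I$ at which $D$ is continuous form a $dD$-null set.

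It remains to treat $t\in I$, and $t=t_I$ with $\Delta D_t>0$. Take $s<t$ in $I$, or $s=0$ if $t=0$, and let $z=z_l$ with $l$ large. We claim that $T_z^m\le\theta^m$ for large $m$. This is clear if $t\in I$. In the other case, failure would give $\theta^m\to t$ along a subsequence, with
$$X^m_{\theta^m}\le D^m_{\theta^m}\le z<X_t .$$
This is impossible, since $X$ has no upward jumps.

Thus $U^m_{T^m_z}$ is a coordinate of $b^m_s$. Its limit points lie in $[U_{T_z},X_{T_z}-z]$, and these intervals shrink to $\{U_t\}$ as $l\to\infty$. This proves condition 2.

If $g\equiv0$, then $\tau=\infty$ and $U^m\le b^m$, so $U\le b$. Together with condition 2, this gives (2.3).

*Step 3: the payoffs.* If $t_m\to t$, each clock of rule $l$ satisfies
$$\liminf A^i_{t_m}(U^m)\ge A^i_t(U).$$
For $i\ge1$, this follows from Fatou's lemma and lower semicontinuity of the rates.

For $i=0$, consider an open interval on which $U<0$. No dividends are paid there. By quasi-left-continuity, $X$ does not jump when it first approaches the level $D_s$ from below after a rational time $s$. Hence $U_{u-}<0$ throughout the interval. By (D1), $U^m<0$ on each compact subinterval for large $m$.

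It follows that $\limsup S_{t_m}(U^m)\le S_t(U)$ under rule $l$. The discounted dividends of $\pi^m$ equal
$$\int_0^\infty e^{-rT_z^m}S_{T^m_z}(U^m)\,dz ,$$
and $T^m_z\to\inf\{t:D_t>z\}$ for all but countably many real $z$. Moreover, $\mathbb E\,e^{-rT^m_z}\le e^{-\Phi(r)(z-x)^+}$. The reverse Fatou lemma therefore gives the required inequality for dividends.

The liquidation terms lie between $0$ and $C\Xi_{\tau^m}$, computed from $X^m$. They are uniformly integrable, and their expectations on $\{\tau^m>T\}$ are at most $C\,\mathbb E\,\Xi_T$. Since $U^m_{\tau^m}\to U_\tau$ on $\{\tau<\infty\}$, the same inequality holds for them. ∎
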